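\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\swne}{\mathrm{SW(NE)}}
\newcommand{\swopt}{\mathrm{SW(OPT)}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\GPoA}{\mathrm{GPoA}}
\newcommand{\emax}{e_{\max}}

\title{A Short Proof of Near Optimal Efficiency\\
in Large Gross Substitutes Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole and Tao showed that strategic bidding costs little welfare in two kinds of
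large markets with gross substitutes demands. We give short proofs of both
theorems, with better bounds. The two proofs share one comparison of prices,
which follows in a few lines from the definition of gross substitutes.
\begin{itemize}
\item Large Walrasian auctions: There are $m$ goods and $N$ bidders. Valuations
and bids are monotone and gross substitutes over items. Each bidder wants at
most $k$ items, and her expected value for any one item is at most $\zeta$. The
supply is independent of valuations and bids, and given the other supplies, no
number of copies of a good has probability above $1/L$. Then every Bayes-Nash
equilibrium of every Walrasian mechanism loses at most $k(k+1)m^2\zeta N/L$ in
expected welfare. This removes a logarithm and a binomial coefficient from the
earlier bound. The order $1/L$ is optimal.
\item Large Fisher markets: There are $m$ goods, and no buyer holds more than a
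$1/L$ fraction of the money. Utilities and bids are continuous, concave,
monotone, homogeneous of degree 1 and gross substitutes. Then the Price of
Anarchy is at most $1+m/L$, both for the budget-weighted geometric mean of the
utilities and for their consistently scaled sum.
\end{itemize}
\end{abstract}

\section{Introduction}

Why should a large market be efficient when its participants can misreport
their demands? The usual answer is that no single participant can move the
prices much. Size alone does not ensure this. Suppose that $n$ identical items
are sold at the highest losing bid, that $n$ bidders who hardly want them bid
very high, and that $n$ bidders who do want them bid zero. This is an
equilibrium for every $n$, and it wastes almost all of the welfare.

Cole and Tao~\cite{CT} identified two settings in which the usual answer is
correct, in the sense that the Price of Anarchy (PoA) tends to 1. This paper
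gives simpler proofs for both.

\paragraph{Walrasian Auctions}
A Walrasian mechanism collects bids on bundles of indivisible goods and outputs
a market equilibrium for those bids. The main theorem of~\cite{CT} concerns
gross substitutes bidders with bounded demands and bounded expected values,
facing a random supply whose conditional point probabilities are at most $1/L$.
It bounds the welfare lost per bidder by $O((\log L)/L)$, when the other
parameters are fixed.

Our proof follows a single number. Fix a bidder who wants at most $k$ items,
and fix the other bids. Let $G(z)$ be the best utility she could get as a price
taker, over all prices at which the others' demand fits within the supply $z$.
By its definition, $G$ is bounded and nondecreasing. At supply $n$, the current
prices offer her at most $G(n)$. A truthful bid earns her at least the value of
$G$ with $k+1$ fewer copies of each good. Finally, a bounded monotone function
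of a well spread random vector barely changes in expectation under a small
shift. These three facts give the theorem, with $O(1/L)$ in place of
$O((\log L)/L)$.

\paragraph{Fisher Markets}
In a Fisher market the goods are divisible and the buyers spend fixed budgets.
For concave, homogeneous, gross substitutes utilities and bids, with demands
that are unique or come from linear utilities, \cite{CT} bounds the PoA by
$e^{m/L}$. Here $m$ is the number of goods and $1/L$ is the largest budget
share. The price comparison that we use for auctions gives $1+m/L$, and the
restriction to unique demands or linear utilities is not needed. We do not
revisit the extension in~\cite{CT} to markets with reserve prices.

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the two models and Section~\ref{sec:results}
states the bounds. Section~\ref{sec:wal} contains the proof for auctions and
Section~\ref{sec:fisher} the proof for Fisher markets.

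\subsection{Related Work}

The closest work is~\cite{CT}, which contains the only earlier proof of the
auction theorem that we know of. We keep its models and three of its ideas:
deviating to the truthful bid, treating a bidder as a small change in supply,
and telescoping along one coordinate of the supply. The two arguments are
compared at the end of Section~\ref{sec:wal}.

Random supply as a source of efficiency goes back to Swinkels~\cite{Swinkels},
who considered a single good. Feldman et al.~\cite{FILRS} developed a general
framework for the PoA of large games, and applied it to simultaneous uniform
price auctions and greedy auctions. Babaioff et al.~\cite{BLNP} bounded the PoA
of Walrasian mechanisms without any largeness assumption, under limits on
overbidding.

Passing from a bound on deviations to a bound on welfare is the smoothness
method~\cite{Roughgarden,ST}. That it tolerates correlated valuations when each
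deviation depends only on the deviator's own type is also known; see
Caragiannis et al.~\cite{CKK}.

Our price comparison, Lemma~\ref{lem:compare}, is a form of the classical
principle that substitutes demand has a monotone inverse; see Mor\'e and
Rheinboldt~\cite{MR}. Galichon, Samuelson and Vernet~\cite{GSV} prove versions
for set-valued demand under a stronger substitutes condition. Like them, we
argue through the coordinatewise maximum of two price vectors. We prove the
form that we need from scratch.

For Fisher markets, the use of an auxiliary market that differs by one buyer
comes from~\cite{CT}. Br\^anzei, Gkatzelis and Mehta~\cite{BGM} proved a PoA
bound of 2 for linear utilities in markets of any size. The last step of our
Fisher proof is theirs: price each buyer's truthful bundle after her deviation,
sum, and compare means.

\section{Preliminaries}\label{sec:prelim}

There are $m$ goods and $N$ agents. Prices are vectors in $\R^m_+$, and vectors
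are compared coordinatewise. We write $\one$ for the all-ones vector and
$\one_j$ for the $j$th unit vector. Agent $i$ has a true valuation $v_i$ and
declares a bid $b_i$, both nonnegative functions on bundles. Bidding $v_i$ is
always allowed. In each model, such a function determines a set $D(p)$ of
bundles demanded at prices $p$.

\begin{definition}\label{def:gs}
A demand $D$ is \emph{gross substitutes} if, whenever $x\in D(p)$ and $p'$ is
obtained from $p$ by raising the price of one good $j$, some $x'\in D(p')$ has
$x'_l\ge x_l$ for all $l\ne j$. It obeys the \emph{law of demand} if
\begin{equation}\label{eq:law}
(p-q)\cdot(x-y)\le 0\qquad\text{for all } x\in D(p),\ y\in D(q).
\end{equation}
\end{definition}

A \emph{Walrasian equilibrium} for a supply vector $n$ consists of prices $p$
and a demanded bundle $x_i$ for each agent, such that $\sum_i x_{ij}\le n_j$
for every good $j$, with equality if $p_j>0$.

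\subsection{Definitions for Large Walrasian Auctions}

Bundles lie in a fixed set $X\subseteq\Z^m_+$ that contains the single items
and is closed under taking sub-bundles. The bid $b_i$ demands the bundles
$x\in X$ that maximize $b_i(x)-p\cdot x$. The law of demand always holds: add
the inequality saying that $x$ is as good as $y$ at $p$ to the one saying that
$y$ is as good as $x$ at $q$.

Given a supply $n\in\Z^m_+$ and bids $b$, a \emph{Walrasian mechanism} outputs
a Walrasian equilibrium for the bids, chosen by an arbitrary rule. Its prices
are denoted $p(n;b)$, so its revenue is $R(n;b)=p(n;b)\cdot n$. Bidder $i$'s
utility $u_i(n;b)$ is her true value for her bundle minus its price.

In auctions, gross substitutes customarily means the condition of Kelso and
Crawford~\cite{KC}, in which each copy of a good may have its own price: when
some prices rise, there is a demanded set that retains all the previously
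demanded items whose prices did not change. We call this \emph{gross
substitutes over items}. It implies the condition in Definition~\ref{def:gs},
and it is the standard guarantee that equilibria exist~\cite{KC,GS,MS}. It is
also the sense required in~\cite{CT}, both for existence and for the
subadditivity used in the proof of Lemma~4.2 there.

\begin{definition}\label{def:large}
A \emph{large Walrasian auction} with demand bound $k\ge1$ and largeness $L$
has the following properties.
\begin{enumerate}
\item[(i)] For each valuation $v_i$, every bundle contains a sub-bundle of at
most $k$ items with the same value. (Bids need not have this property.)
\item[(ii)] The supply $n$ is random and independent of the valuations and
bids, and $\Pr[n_j=c\mid n_{-j}]\le 1/L$ for all $j$, $c$ and $n_{-j}$.
\end{enumerate}
\end{definition}

The valuations are random, possibly correlated, and each bidder chooses a
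possibly random bid knowing her own valuation. In a Bayes-Nash equilibrium no
bidder gains in expectation by changing her strategy. We use only the
consequence
\begin{equation}\label{eq:ne}
\E[u_i(n;b)]\ \ge\ \E[u_i(n;v_i,b_{-i})]\qquad\text{for all } i .
\end{equation}
The social welfare of an allocation is $\sum_i v_i(x_i)$. We write $\swopt$ for
the expectation of the optimal welfare, and $\swne$ for the expected welfare in
an arbitrary equilibrium.

\subsection{Definitions for Large Fisher Markets}

Each good is divisible and has supply 1. Buyer $i$ has a public budget $e_i>0$.
Put $B=\sum_i e_i$ and $\emax=\max_i e_i$. The \emph{largeness} of the market
is $L=B/\emax$. Valuations and bids are functions on $\R^m_+$ that are
continuous, concave, monotone, homogeneous of degree 1 and not identically
zero. The bid $b_i$ demands the bundles that maximize $b_i(x)$ subject to
$p\cdot x\le e_i$. Every market of such buyers has a Walrasian equilibrium,
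given by the Eisenberg--Gale program~\cite{Eisenberg}.

The mechanism outputs any equilibrium for the bids. Its prices are $p(b)$, and
$u_i(b)$ is buyer $i$'s true value for her bundle. Let $u_i^*=u_i(v)$ be her
utility when everyone is truthful, and let $\bar u_i$ be her expected utility
in a pure or mixed Nash equilibrium. Taking suprema over Nash equilibria,
define
\[
\GPoA=\sup\ \prod_i\Big(\frac{u_i^*}{\bar u_i}\Big)^{e_i/B},
\qquad
\PoA=\sup\ \frac{\sum_i u_i^*}{\sum_i \bar u_i}.
\]
As in~\cite{CT}, the second measure is used only for \emph{consistently scaled}
utilities, meaning that $u_i^*/e_i$ is the same for all $i$.

\section{Our Results}\label{sec:results}

\subsection{Result for Walrasian Auctions}

Let $V_i=\max_x v_i(x)$, which is finite by Definition~\ref{def:large}(i).

\begin{theorem}\label{thm:wal}
Consider a large Walrasian auction with gross substitutes valuations and bids,
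in which each $\E[V_i]$ is finite. For every Walrasian mechanism and every
Bayes-Nash equilibrium,
\[
\swne\ \ge\ \swopt-\frac{m(k+1)}{L}\sum_i \E[V_i].
\]
\end{theorem}

The theorem of Cole and Tao is phrased in terms of the following assumption.

\begin{assumption}\label{ass:val}
$\E[v_i(\one_j)]\le\zeta$ for every bidder $i$ and every good $j$.
\end{assumption}

\begin{corollary}\label{cor:wal}
Consider a large Walrasian auction satisfying Assumption~\ref{ass:val}, whose
valuations and bids are monotone and gross substitutes over items. If
$\rho=\swopt/N>0$, then
\[
\swne\ \ge\ \Big(1-\frac{k(k+1)\,m^2\,\zeta}{\rho L}\Big)\,\swopt .
\]
\end{corollary}

Under the same hypotheses, \cite[Theorem~3.1]{CT} has the error term
\[
\frac{3k(k+1)\zeta m}{\rho}\,Y\Big\lceil\log_2\frac1Y\Big\rceil,
\qquad Y=\frac{2m^2}{L}\binom{k+1+m}{m}.
\]
That statement is to be read with $Y<1$, since otherwise it would assert that
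no welfare at all is lost. Its error term is then ours multiplied by
$6m\binom{k+1+m}{m}\lceil\log_2(1/Y)\rceil$, which exceeds 1. So
Corollary~\ref{cor:wal} implies that theorem, including its case $m=1$.

For example, let the supplies be independent $\mathrm{Binomial}(N,\frac12)$
variables, and let $k$, $m$, $\zeta$ and $1/\rho$ be bounded. Then the fraction
of the welfare lost is $O(1/\sqrt N)$. An example in Section~\ref{sec:wal}
shows that the order $1/L$ in Corollary~\ref{cor:wal} cannot be improved.

\subsection{Result for Fisher Markets}

\begin{theorem}\label{thm:fisher}
Consider a Fisher market with $m$ goods and largeness $L$, whose valuations and
bids are continuous, concave, monotone, homogeneous of degree 1, not
identically zero, and gross substitutes. Then $\GPoA\le 1+m/L$. If the
utilities are consistently scaled, then also $\PoA\le 1+m/L$.
\end{theorem}

As $1+m/L\le e^{m/L}$, this implies~\cite[Theorem~3.3]{CT}.

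\section{Large Walrasian Auctions}\label{sec:wal}

Let $\varphi_i(q)=\max_x\,[v_i(x)-q\cdot x]$ be the utility that bidder $i$
would get as a price taker at prices $q$. This function is nonincreasing and
takes values in $[0,V_i]$. We show that a truthful bid earns almost as much as
price taking at the current prices. Throughout, the hypotheses of
Theorem~\ref{thm:wal} are in force.

\begin{lemma}\label{lem:dev}
For all valuations $v$, all bids $b$ and every bidder $i$,
\[
\E_n[u_i(n;v_i,b_{-i})]\ \ge\ \E_n[\varphi_i(p(n;b))]-\frac{m(k+1)}{L}\,V_i .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wal}]
If $x^*$ is an optimal allocation for $v$ and $n$, and $q=p(n;b)$, then
\[
\sum_i\varphi_i(q)+R(n;b)\ \ge\ \sum_i\big(v_i(x_i^*)-q\cdot x_i^*\big)+q\cdot n
\ \ge\ \sum_i v_i(x_i^*).
\]
Welfare is total utility plus revenue. Apply~\eqref{eq:ne}, then
Lemma~\ref{lem:dev} averaged over $(v,b)$, and then the last display:
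\[
\swne\ \ge\ \E\Big[\sum_i u_i(n;v_i,b_{-i})+R(n;b)\Big]
\ \ge\ \swopt-\frac{m(k+1)}{L}\sum_i\E[V_i].\qedhere
\]
\end{proof}

Lemma~\ref{lem:dev} rests on two facts. The first says that if a group demands
more of every priced good at $p$ than at $q$, then $p$ is the lower price
vector. It will serve for Fisher markets too.

\begin{lemma}\label{lem:compare}
Let $H$ be a finite set of agents whose demands $D_h$ are gross substitutes and
obey the law of demand. Let $x_h\in D_h(p)$ and $y_h\in D_h(q)$ for $h\in H$.
If $\sum_{h\in H}x_{hj}>\sum_{h\in H}y_{hj}$ for every $j$ with $p_j>0$, then
$p\le q$.
\end{lemma}

\begin{proof}
Let $r$ be the coordinatewise maximum of $p$ and $q$, and let $\delta=r-q\ge0$.
Going from $p$ to $r$ raises only the prices of goods with $\delta_j=0$. Raise
them one at a time. Gross substitutes yields $x'_h\in D_h(r)$ with
$x'_{hj}\ge x_{hj}$ whenever $\delta_j>0$. By~\eqref{eq:law} at the prices $r$
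and $q$,
\[
\delta\cdot x_h\ \le\ \delta\cdot x'_h\ \le\ \delta\cdot y_h .
\]
Sum over $h$. Since $\delta_j>0$ implies $p_j>0$, the sum contradicts the
hypothesis unless $\delta=0$.
\end{proof}

The second fact is the only place where the supply distribution enters.

\begin{lemma}\label{lem:shift}
If $G:\Z^m\to[0,V]$ is nondecreasing and $s$ is a positive integer, then
\[
\E_n[G(n)-G(n-s\one)]\ \le\ msV/L .
\]
\end{lemma}

\begin{proof}
Go from $n$ to $n-s\one$ in $ms$ unit steps. The drop in one step has the form
$G(n-a)-G(n-a-\one_j)$, for a fixed vector $a$ and good $j$. Condition on
$n_{-j}$. As $n_j$ ranges over the integers, these drops are nonnegative and
telescope to at most $V$. Each value of $n_j$ has probability at most $1/L$, so
the expected drop is at most $V/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Say that prices $q$ \emph{fit} $z\in\Z^m$ if the bids $b_h$, $h\ne i$, demand
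bundles $y_h$ at $q$ with $\sum_{h\ne i}y_h\le z$. Define
\[
G(z)=\sup\{\varphi_i(q): q \text{ fits } z\},
\]
with $G(z)=0$ if no prices fit $z$. Then $G$ is nondecreasing, with values in
$[0,V_i]$. The prices $p(n;b)$ fit $n$, so
\begin{equation}\label{eq:upper}
\varphi_i(p(n;b))\ \le\ G(n).
\end{equation}

Now let $(p,x)$ be the outcome for supply $n$ and bids $(v_i,b_{-i})$. Bidder
$i$ is truthful, so her utility is $\varphi_i(p)$. If $p_j>0$, then good $j$
sells out. Also $x_{ij}\le k$, as otherwise a cheaper sub-bundle would give her
the same value. Hence $\sum_{h\ne i}x_{hj}\ge n_j-k$ whenever $p_j>0$. So by
Lemma~\ref{lem:compare}, applied to the bidders other than $i$, every $q$ that
fits $n-(k+1)\one$ satisfies $p\le q$. Therefore
\begin{equation}\label{eq:lower}
u_i(n;v_i,b_{-i})=\varphi_i(p)\ \ge\ G(n-(k+1)\one).
\end{equation}
Combine \eqref{eq:upper}, \eqref{eq:lower} and Lemma~\ref{lem:shift} with
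$s=k+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wal}]
A monotone valuation that is gross substitutes over items is
subadditive~\cite{GS}.\footnote{For completeness, suppose that
$v_i(S)-v_i(S\setminus\{s\})>t>v_i(\{s\})$ for a set of items $S$ containing
$s$. Price $s$ at $t$, the rest of $S$ at 0, and all other items above $V_i$.
By monotonicity, every demanded set contains $s$. Now raise the prices in
$S\setminus\{s\}$ above $V_i$. Some demanded set still contains $s$, yet every
such set has negative utility, a contradiction. So
$v_i(S)\le v_i(S\setminus\{s\})+v_i(\{s\})$, and by induction
$v_i(S)\le\sum_{s\in S}v_i(\{s\})$ for nonempty $S$.}
With the demand bound, this gives $V_i\le k\sum_j v_i(\one_j)$, so
$\E[V_i]\le km\zeta$. Substitute this and $N=\swopt/\rho$ into
Theorem~\ref{thm:wal}.
\end{proof}

\paragraph{Remark}
If~\eqref{eq:ne} holds only up to an additive error $\eta_i$, the same proof
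loses a further $\sum_i\eta_i$. So the bound extends to coarse correlated
equilibria. It also extends to repeated play with a fresh supply in each round,
where $\eta_i$ is bidder $i$'s expected average regret against truthful
bidding.

\paragraph{The order $1/L$ is optimal}
Take $m=k=1$, integers $L\ge2$ and $M\ge 2L$, and the mechanism that charges
the lowest Walrasian price. Let $n$ be uniform on the $L$ values
$M-L+1,\dots,M-1$ and $2M$. There are three groups of $M$ unit-demand bidders.
Their (value, bid) pairs are $(2,2)$, $(0,1)$ and $(1,0)$ respectively.

When $n<M$, the first group takes all the items at price 2. Any deviator who
wins an item leaves another member of that group unserved, and so pays at least
2. When $n=2M$, the first two groups are served at price 0 and can do no
better. A deviator from the third group who wins an item leaves a bid of at
least 1 unserved, and so pays at least 1. The bids therefore form a Nash
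equilibrium. It loses welfare $M$ with probability $1/L$, while
$M\le\swopt\le 3M$. Thus $\zeta=2$, $\rho\ge\frac13$, and the fraction of the
welfare lost is at least $1/(3L)$.

\paragraph{Comparison with the method of Cole and Tao}
The proof in~\cite{CT} controls every price. It places the mechanism's prices
between those of the English and Dutch auctions, uses the monotonicity of these
extreme prices in the supply, and truncates them. It calls a supply vector bad
if a price jump larger than $\epsilon$ occurs nearby, counts the bad vectors,
and sums the losses over dyadic values of $\epsilon$. The count produces the
binomial coefficient, and the sum produces the logarithm.

Working with $G$ removes each of these steps. It is monotone by definition, so
no theory of extreme Walrasian prices is needed. It is bounded, so nothing is
truncated. Its expected increments are bounded directly, so there is no
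$\epsilon$ and nothing to count.

\section{Large Fisher Markets}\label{sec:fisher}

We assume the hypotheses of Theorem~\ref{thm:fisher}, and deduce the theorem
from two lemmas. The first records what homogeneity gives. The second bounds
the effect of one deviation on the prices.

\begin{lemma}\label{lem:homog}
Let a buyer with bid $f$ and budget $e$ demand $x$ at prices $p$. Then
$f(x)>0$, $p\cdot x=e$, and
\begin{equation}\label{eq:scale}
e\,f(z)\ \le\ f(x)\,(p\cdot z)\qquad\text{for every bundle } z .
\end{equation}
Moreover, her demand obeys the law of demand.
\end{lemma}

\begin{lemma}\label{lem:price}
For all bids $b$ and every buyer $i$, \ $p(v_i,b_{-i})\le p(b)+e_i\one$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
By Lemma~\ref{lem:homog}, equilibrium prices sum to the total budget, and a
truthful buyer has positive utility. Let $x^*$ be the allocation under truthful
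bidding. For any bids $b$, \eqref{eq:scale} with $z=x_i^*$ and
Lemma~\ref{lem:price} give
\[
\sum_i\frac{e_i\,u_i^*}{u_i(v_i,b_{-i})}
\ \le\ \sum_i p(v_i,b_{-i})\cdot x_i^*
\ \le\ \big(p(b)+\emax\one\big)\cdot\sum_i x_i^*
\ \le\ B+m\,\emax .
\]
In a Nash equilibrium $\bar u_i\ge\E[u_i(v_i,b_{-i})]$, so
$1/\bar u_i\le\E[1/u_i(v_i,b_{-i})]$ by Jensen's inequality. Hence
\[
\sum_i\frac{e_i}{B}\cdot\frac{u_i^*}{\bar u_i}\ \le\ 1+\frac mL .
\]
The left side is a weighted arithmetic mean of the ratios $u_i^*/\bar u_i$. The
product defining $\GPoA$ is their geometric mean with the same weights. Under
consistent scaling, the quotient defining $\PoA$ is their harmonic mean with
these weights. Neither exceeds the arithmetic mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:homog}]
A small multiple of a bundle of positive value is affordable, so $f(x)>0$. If
$\alpha>0$ and $\alpha\,p\cdot z\le e$, then $\alpha f(z)\le f(x)$. Taking
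$\alpha=e/(p\cdot z)$, or $\alpha\to\infty$ when $p\cdot z=0$,
proves~\eqref{eq:scale}. The case $z=x$ shows that $p\cdot x=e$. Finally, if
$y$ is demanded at $q$, then two uses of~\eqref{eq:scale} give
\[
p\cdot y+q\cdot x\ \ge\ e\Big(\frac{f(y)}{f(x)}+\frac{f(x)}{f(y)}\Big)
\ \ge\ 2e\ =\ p\cdot x+q\cdot y ,
\]
which is~\eqref{eq:law}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Add to the market with bids $b$ one more buyer, with bid $v_i$ and budget
$e_i$. Let $(r,y)$ be an equilibrium of this enlarged market. The markets with
bids $b$ and $(v_i,b_{-i})$ each arise from it by deleting one buyer. Take
either of them, with set of buyers $H$ and equilibrium prices $p$.

Let $\lambda>1$. By homogeneity, buyer $h\in H$ demands $y_h/\lambda$ at prices
$\lambda r$, and these bundles use at most $1/\lambda<1$ of each good. At
prices $p$, the buyers in $H$ use all of each good with $p_j>0$. So
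$p\le\lambda r$ by Lemma~\ref{lem:compare}, and letting $\lambda\to1$ gives
$p\le r$.

Thus $p(v_i,b_{-i})\le r$, and $r-p(b)$ is nonnegative. The coordinates of
$r-p(b)$ sum to $(B+e_i)-B=e_i$, so $r\le p(b)+e_i\one$.
\end{proof}

\end{document}
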